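# Alignment Is Not Enough: A Test Error Floor for Pre-Trained Models in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained initialization is a common remedy for data heterogeneity in federated learning (FL). Jhunjhunwala et al. (2025) explain its success for two-layer ReLU convolutional networks (CNNs). Pre-training aligns every filter with the signal, and FedAvg then attains the centralized test error $\exp(-\Omega(\gamma^2n/d))$. Here $n$ is the total sample size, $d$ the dimension and $\gamma$ the signal strength. Their analysis requires $d\gtrsim n^2$.

We show that, for standard step sizes, this guarantee extends to $n\approx d$ and, up to logarithmic factors, no further. Beyond that point, local steps amplify the noise direction of each initial filter in proportion to the signal. We compute the resulting filters to first order and obtain test error bounds with matching exponents. A model pre-trained on the downstream distribution itself, with all filters aligned, reaches error $\exp(-\Theta(\gamma^2))$, and adding clients does not help. Random initialization with $m$ filters per label reaches $\exp(-\Theta(m\gamma^2))$. With two local steps, FedAvg can take a pre-trained model from vanishing error to over 30% error, while random initialization and centralized training both succeed. On clients with many more than $d$ samples, label skew produces the same floor.

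## 1 Introduction

In FL, clients train a shared model on their own data and a server averages the results (McMahan et al., 2017). The standard algorithm, FedAvg, often generalizes worse than centralized training. Experiments show that starting from a pre-trained model closes much of this gap (Nguyen et al., 2023; Chen et al., 2023).

Jhunjhunwala, Sharma, Xu and Joshi (2025), henceforth JSXJ, give a theory of this effect for two-layer CNNs. Let $p_j$ be the fraction of label-$j$ filters that start aligned with the signal. Let $h$ measure label balance within clients, and let $\tau$ be the number of local steps. In the form proved in their appendix, their test error bound is

$$
\frac12\sum_{j=\pm1}\exp\Big(-c\,\frac{\gamma^2n}{d}\Big[p_j+(1-p_j)\Big(h+\frac{1-h}{\tau}\Big)\Big]^2\Big).\tag{1}
$$

Pre-training makes $p_j=1$, which removes both $h$ and $\tau$ from (1). The proof assumes $d\gtrsim n^2$ for the pooled sample size $n$. This limits the number of clients, however little data each one holds. We therefore ask:

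*Do aligned filters still guarantee centralized performance as the federation grows?*

**Our contributions.** We keep the data model, network and algorithm of JSXJ, and show that the answer is no.

1. For many small clients, we determine the FedAvg filters up to a small relative error (Theorem 1). Training forgets the initial alignment. It keeps and amplifies the direction of the initial noise.
2. We bound the test error on both sides by the *noise coherence* of the initialization (Theorem 2). Pre-training makes the noise coherent (Lemma 2). This costs a factor $m$ in the error exponent relative to random initialization.
3. Aligned filters guarantee an exponent of order $\gamma^2\min\{n/d,1\}$ (Proposition 1). Our lower bound matches this once $n\ge Cd\log^3d$. Centralized gradient descent (GD) has no such floor.
4. For large clients, label skew amplifies the noise of aligned filters in proportion to $1-2h$ (Theorem 3). Thus heterogeneity can hurt even when no filter is misaligned.

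**Related Work.** The signal-noise analysis of this CNN is due to Cao et al. (2022) and Kou et al. (2023). Huang et al. (2024) and Bao et al. (2024) use related models to prove benefits of collaboration and of local steps. The lower bounds of Kou et al. and JSXJ concern $\gamma^2n\lesssim d$ and do not distinguish between initializations. Ours hold when $\gamma^2n\gg d$. Jian and Liu (2025) show that FedAvg matches centralized GD for smooth networks in the infinite-width kernel regime.

The closest result on harmful pre-training is by Yuan et al. (2025). They prove negative transfer for centralized CNNs with $d\gtrsim n^2$ when two tasks share little signal. In our examples the two tasks are identical, and the harm comes from local steps. Ash and Adams (2020) observed empirically that warm starts can hurt centralized training.

Several ingredients have precedents. Local steps near an asymmetric kink produce a biased average in the convex lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022). Neurons trained from small initialization are known to cluster in direction (Maennel et al., 2018). From Kou et al. we borrow activation persistence and the use of Gaussian concentration and reflection for test errors. From JSXJ we borrow the observation that the first local step of each round eventually aligns every filter.

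## 2 Problem Setup

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\hat v=v/\|v\|$.

**Data-Generation Model.** The label $y$ is uniform on $\{\pm1\}$. The input consists of a signal patch $y\mu\in\mathbb R^d$ and an independent noise patch $\xi\sim\mathcal N(0,\sigma_p^2(I-\hat\mu\hat\mu^\top))$. Put $\gamma=\|\mu\|^2/\sigma_p^2$. By rescaling the inputs, weights and step size, we assume $\sigma_p=1$.

**Measure of Data Heterogeneity.** The $n=KN$ samples are divided into client sets $I_1,\dots,I_K$ of size $N$. Let $D_y$ index the samples with label $y$. Then $h=\frac1n\sum_k\min_y|I_k\cap D_y|\in[0,\frac12]$.

**Two-Layer CNN.** With $\sigma(x)=\max\{x,0\}$ and $\sigma'(0)=1$,

$$
f(W,x)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].
$$

**FL Training and Test Objectives.** Let $\ell(x)=\log(1+e^{-x})$ and $g(x)=-\ell'(x)=1/(1+e^x)$. Client $k$ has loss $L_k(W)=\frac1N\sum_{i\in I_k}\ell(y_if(W,x_i))$, and $L=\frac1K\sum_kL_k$. The test error $\mathrm{Err}(W)$ is the probability of misclassifying a fresh sample.

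**The FedAvg Algorithm.** In round $t$, every client starts at $W^{(t)}$ and takes $\tau$ GD steps of size $\eta$ on its own loss. The average of the results is $W^{(t+1)}$. For $\tau=1$ this is centralized GD.

## 3 Main Results

Fix any $R\ge1$. The positive constants $c,C$, and those hidden in $O,\Omega,\Theta,\asymp$, depend only on $R$ unless stated otherwise. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

### 3.1 Noise Coherence at Initialization

Write $w_{j,r}=j\,a_{j,r}\,\mu/\gamma+v_{j,r}$ with $v_{j,r}\perp\mu$. A filter is *aligned* in the sense of JSXJ if $a_{j,r}\ge0$. The margin splits as $yf(W,x)=S_y+yG(\xi)$, where

$$
S_y=\frac1m\sum_r\big[\sigma(a_{y,r})-\sigma(-a_{-y,r})\big],\qquad
G(\xi)=\frac1m\sum_{j,r}j\,\sigma(\langle v_{j,r},\xi\rangle).
$$

**Definition 1.** Let $u_{j,r}=\hat v_{j,r}^{(0)}$, and let $U_j$ have columns $u_{j,1},\dots,u_{j,m}$. The lower and upper *noise coherence* of the initialization are

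$$
\Delta=\Big\|\frac1m\sum_r(u_{+1,r}-u_{-1,r})\Big\|,\qquad
\overline\Delta=\frac{\|U_{+1}\|_{\rm op}+\|U_{-1}\|_{\rm op}}{\sqrt m}.
$$

They satisfy $\Delta\le\overline\Delta\le2$. We measure the size of the initialization by

$$
\iota_{\min}=\min_{j,r}\|v_{j,r}^{(0)}\|,\qquad
\iota_{\max}=\max_{j,r}\max\Big\{\|v_{j,r}^{(0)}\|,\ \frac{a_{j,r}^{(0)}}\gamma,\ -\frac{\tau a_{j,r}^{(0)}}\gamma\Big\}.
$$

### 3.2 Trained Filters and Test Error Bounds

Define

$$
b=\frac{\eta\tau}m,\qquad \beta=\frac{bd}N,\qquad B=\beta+\gamma b,\qquad \kappa=b\sqrt{d\log n},\qquad\omega=\sqrt{\frac{d\log n}n}.
$$

**Condition 1.** We have $\tau\ge2$ and $\iota_{\min}>0$, and the number of rounds $T$ satisfies:

- **(C1)** $T\le R\min\{d/N,\ 1/(\gamma b)\}$.
- **(C2)** $\theta:=(B^{1/3}+\omega)\log(eT)+\dfrac{\iota_{\max}}{bT}+\sqrt{\dfrac{\kappa}{\iota_{\min}}}\le c$.

Small $B$ is a step size restriction: one round changes a client's outputs by $O(B)$. The term in $\omega$ is small when $n\ge Cd\log^3d$. The last two terms ask that the initialization be smaller than the total downstream update, and larger than one round's interference between samples on a client. The conditions imply $d\ge N^2\log n$, so each client is overparameterized. Section 4 gives explicit parameters.

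Two scalar sequences describe the trained filters. Put

$$
Q(x)=\frac1\tau\sum_{s=0}^{\tau-1}\exp\Big(-\frac{s^2}{2\tau^2x^2}\Big),\qquad Q(0)=\frac1\tau .
$$

Starting from $A_0=z_0=0$, let

$$
A_{t+1}=A_t+\frac{\gamma b}2g(A_t),\qquad
z_{t+1}=z_t+\frac{b\,g(A_t)}{2\sqrt{2\pi}}\Big[1-Q\Big(\frac{z_t}{\beta g(A_t)}\Big)\Big].\tag{2}
$$

The *amplification factor* is $\rho_T=\sqrt{2\pi}\,\gamma z_T/A_T$.

**Theorem 1 (Trained Filters).** *With probability at least $1-C/n$ over the data, the following holds for every partition and every initialization satisfying Condition 1. For all $j,r$,*

$$
a_{j,r}^{(T)}=A_T(1+O(\theta)),\qquad \|v_{j,r}^{(T)}-z_Tu_{j,r}\|=O(\theta z_T),\tag{3}
$$

*and $L(W^{(T)})=\ell(A_T)+O(\theta)$. Moreover, $c\le\rho_T\le1-1/\tau$ and $\rho_T=1-1/\tau-O(NT/d)$. If $\gamma bT\le1$, then $\rho_T\asymp(1+NT/d)^{-2/3}$ with absolute constants.*

Up to a common scale, filter $(j,r)$ thus approaches

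$$
j\mu+\frac{\rho_T}{\sqrt{2\pi}}\,u_{j,r}.
$$

This expression does not involve $n$, $h$, the initial alignment or the size of the initial noise.

The theorem covers training to any fixed loss $\epsilon>0$. Indeed, (2) gives $A_T(1+e^{A_T})\ge\gamma bT/2$. Hence $L(W^{(T)})\le\epsilon$ when $\gamma bT$ is a large enough constant and $\theta$ is small enough.

**Theorem 2 (Two-Sided Test Error Bound).** *In the setting of Theorem 1:*

1. *If $\theta\le c\min\{\Delta,\gamma\}$, then*
$$
\frac12\Phi\Big(-\frac{6\gamma}{\rho_T\Delta}\Big)\le\mathrm{Err}(W^{(T)})\le\exp\Big(-\frac{\gamma^2}{2\rho_T^2\overline\Delta^2}\Big).
$$
2. *If $u_{j,r}=ju$ for a single unit vector $u$, then*
$$
\mathrm{Err}(W^{(T)})=\Phi\big(-\sqrt{2\pi}\,\gamma/\rho_T\big)+O(\theta^{2/3}).
$$

For constant $\gamma$ and $\Delta$, the error has a constant plateau. By the estimate of $\rho_T$, the plateau ends after order $d/N$ rounds.

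### 3.3 Impact of Local Steps on Noise Memorization

The main step is a description of one round.

**Lemma 1.** *In the setting of Theorem 1, fix a round $t<T$ and put $g_y=g(S_y^{(t)})$. Let $(a,v)$ and $(a^+,v^+)$ describe a label-$j$ filter before and after the round. If $v\ne0$, then*

$$
v^+=v+\frac b{2\sqrt{2\pi}}\Big[g_j-g_{-j}\,Q\Big(\frac{\|v\|}{\beta g_{-j}}\Big)\Big]\hat v+e,
\qquad \|e\|\le Cb\Big(B^{1/3}+\omega+\sqrt{\frac{\kappa}{\|v\|}}\Big).
$$

*Also $a^+-a\ge c\gamma b/\tau$. If $a>0$, then $a^+-a=\gamma b\,(g_j/2+O(B+\omega))$.*

The noise vectors that activate a filter have mean proportional to $\hat v$. Those with label $j$ push the filter outward, and those with label $-j$ push it inward. In centralized GD the two effects cancel. On a small client, a sample of label $j$ stays active for all $\tau$ steps, while a sample of label $-j$ switches itself off after as little as one step. A net outward drift remains. It is a bias, so averaging more clients does not remove it.

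The next result shows that the resulting floor is the worst possible for aligned filters, and that it is absent when $\tau=1$.

**Proposition 1 (Upper Bounds).** *Suppose $bT(1+\gamma+d/n)\le R$. With probability at least $1-C/n$:*

1. *Suppose $d\ge N^2\log n$ and $B\le1$. If every filter has $0\le a^{(0)}\le\gamma bT$ and $\|v^{(0)}\|\le(1+\sqrt{d/n})\,bT$, then for every partition,*
$$
\mathrm{Err}(W^{(T)})\le2\exp\big(-c\gamma^2\min\{n/d,1\}\big).
$$
2. *If $\tau=1$ and $\theta_1:=\omega+(\iota_{\max}+b)/(bT)\le c$, then $\mathrm{Err}(W^{(T)})\le2\exp(-c\gamma^2/\theta_1^2)$.*

When $\omega$ dominates $\theta_1$, the centralized exponent is $\Omega(\gamma^2n/(d\log n))$.

### 3.4 Impact of Data Heterogeneity on Aligned Filters

A client with many more than $d$ samples can cancel the two effects by itself, provided it holds both labels. To isolate this, fix the labels so that a fraction $2h$ of the clients are exactly balanced. The remaining clients hold a single label, with equally many for each label. This partition has heterogeneity measure $h$. The noise vectors are drawn independently as before. Let $q$ solve $q'=g(q)$ with $q(0)=0$.

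**Theorem 3 (Large Clients).** *Suppose every filter has $a^{(0)}>0$ and $v^{(0)}\ne0$. Suppose also that $\gamma b\le R$ and*

$$
\theta':=\Big(b+\sqrt{d\log n/N}\Big)\log(e\tau)+\frac1\tau+\frac{\iota_{\max}}b\le c.
$$

*Put*

$$
A=(\tfrac12-h)\,q(\gamma b)+2h\,q(\gamma b/2),\qquad z=\frac{(\frac12-h)\,q(\gamma b)}{\gamma\sqrt{2\pi}}.
$$

*With probability at least $1-C/n$, after one round,*

$$
a_{j,r}^{(1)}=A(1+O(\theta')),\qquad \|v_{j,r}^{(1)}-zu_{j,r}\|=O(\theta'b),\qquad L(W^{(1)})=\ell(A)+O(\theta').
$$

*The factor $\rho=\sqrt{2\pi}\gamma z/A$ lies in $[\frac12-h,\,1-2h]$. If $\theta'\le c(1-2h)$, the conclusions of Theorem 2 hold for $W^{(1)}$ with $\rho$ and $\theta'/(1-2h)$ in place of $\rho_T$ and $\theta$. If $h=\frac12$, then $\mathrm{Err}(W^{(1)})\le2\exp(-c\gamma^2/\theta'^2)$.*

When $\gamma b$ is a large constant, this one round already reaches small training loss. For $\gamma\ge1$ and a coherent aligned model, the error exponent is $\Theta(\gamma^2/(1-2h)^2)$. The same samples, divided into balanced clients, give an exponent that is larger by an unbounded factor as $\theta'\to0$.

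### 3.5 Impact of Pre-Training on Federated Learning

We compare three initializations. Pre-training uses fresh samples from the downstream distribution.

**Lemma 2 (Pre-Training Makes the Noise Coherent).** *Let $m\le d/8$. Each statement holds with probability at least $1-C/d$.*

**(a) Random.** *Draw the filters independently from $\mathcal N(0,\sigma_0^2I)$. Then $\Delta\asymp\overline\Delta\asymp m^{-1/2}$. If $\tau^2\log d\le\gamma d$, then $\iota_{\min}\asymp\iota_{\max}\asymp\sigma_0\sqrt d$.*

**(b) Pre-trained as in JSXJ.** *Start from (a) with $0<\sigma_0\le\sqrt{n_0}/d$. Run $T_0$ centralized GD steps of size $\eta_0$ on $n_0$ samples, where $M:=\eta_0T_0d/(mn_0)\in[1,R]$. Assume $d\ge Cn_0^2\log d$, $n_0\ge C\log d$ and $C\log d\le n_0\gamma\le d$. Then all filters are aligned, $\Delta\asymp\overline\Delta\asymp1$, and $\iota_{\min}\asymp\iota_{\max}\asymp\sqrt{n_0/d}$.*

**(c) Pre-trained on a large sample.** *Take one GD step of size $2m\lambda$ from zero on $n_0\ge d$ samples. Then all filters are aligned and $u_{j,r}=ju$ for one unit vector $u$. Moreover, $\iota_{\max}\asymp\lambda$, $\iota_{\min}\asymp\lambda\sqrt{d/n_0}$, and the test error is $\Phi(-\Theta(\gamma\sqrt{n_0/d}))$.*

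Part (b) covers the pre-training length at which JSXJ establish alignment. The same training that aligns the filters makes them memorize the same noise vectors. Their contributions to $G$ then add up, whereas those of random filters average out.

## 4 An Explicit Separation

**Corollary 1.** *Let $d\to\infty$ with*

$$
n\asymp d^2,\qquad N\asymp d^{0.1},\qquad m\asymp d^{0.04},\qquad\eta\asymp d^{-1}.
$$

*Let $d^{0.8}\le T\le d/N$ and $\frac1{10}\le\gamma\le Rm/(2\eta T)$. Take $\sigma_0=d^{-0.8}$ in (a), $n_0\asymp d^{0.4}$ in (b), and $n_0\asymp d^{1.2}$, $\lambda=d^{-0.3}$ in (c). With probability $1-O(1/d)$, for every partition, the test errors after $T$ rounds are as follows.*

| Initialization | Centralized GD ($\tau=1$) | FedAvg ($\tau=2$) |
|---|---|---|
| (a) Random | $\exp(-\Omega(\gamma^2d^{0.12}))$ | $\exp(-\Theta(\gamma^2m))$ |
| (b) Pre-trained as in JSXJ | $\exp(-\Omega(\gamma^2d^{0.12}))$ | $\exp(-\Theta(\gamma^2))$ |
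| (c) Pre-trained on a large sample | $\exp(-\Omega(\gamma^2d^{0.12}))$ | $\exp(-\Theta(\gamma^2))$ |

*The last two FedAvg entries remain valid for every $n$ between $Cd\log^3d$ and any fixed power of $d$.*

**Strong signal.** Take $\gamma=Rm/(2\eta T)$ with $R$ large. All three FedAvg runs then have training loss below any prescribed $\epsilon>0$. With suitable constants, every condition of JSXJ on the problem parameters holds except the dimension condition, which holds with $N$ in place of $n$. Bound (1) would give an exponent of order $\gamma^2d$, but the true exponent from a pre-trained model is $\Theta(\gamma^2)$. Their dimension condition therefore cannot be replaced by its per-client version.

**Constant signal.** Take $\gamma=1/10$ and $T=o(d/N)$. Model (c) starts with error $\exp(-\Theta(d^{0.2}))$. By Theorem 2, FedAvg raises its error to

$$
\Phi(-\sqrt{2\pi}/5)+o(1)\approx0.308.
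$$

Centralized GD from the same model and FedAvg from random initialization both have error tending to zero.

## 5 Conclusion and Future Work

Filter alignment guarantees the centralized error exponent until the pooled sample size reaches the dimension. Past that point, noise coherence governs the error, and pre-trained initialization can be much worse than random initialization. This is consistent with the theorems of JSXJ and marks the limit of their extension.

Our results have several restrictions. The initialization must be small relative to the downstream update. Constants depend on $R$, so the target training loss is fixed. Constant test error requires $\gamma=O(1)$, and for stronger signals the separation is in the exponent. We do not treat $\sqrt d\lesssim N\lesssim d$, and Theorem 3 covers one round. It remains open whether perturbing pre-trained filters to reduce their coherence helps deeper networks.

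## Appendix A. Notation and Preliminaries

We write $Z=\max_{j,r}\|v_{j,r}\|$, and $Z_t$ for its value at $W^{(t)}$. The empirical measure of the data is $P_n$, and $\|\psi\|_n^2=\frac1n\sum_i\psi_i^2$.

### A.1 Update Equations

Fix a round and a label-$j$ filter. Let $g_{i,s}$ be the value of $g$ at the margin of sample $i$ under its client's model at local step $s$. On client $k$,

$$
\begin{aligned}
a^{s+1}&=a^s+\frac{\gamma b}{\tau N}\sum_{i\in I_k}g_{i,s}\mathbf 1\{jy_ia^s\ge0\},\\
v^{s+1}&=v^s+\frac b{\tau N}\sum_{i\in I_k}jy_i\,g_{i,s}\mathbf 1\{x_i^s\ge0\}\,\xi_i,\qquad x_i^s:=\langle v^s,\xi_i\rangle .
\end{aligned}\tag{4}
$$

Sample $i$ is *active* at step $s$ if $x_i^s\ge0$. The coefficient $a$ never decreases and gains at most $\gamma b$ per round. After averaging,

$$
v^+=v+\frac bn\sum_ijy_i\psi_i\xi_i,\qquad \psi_i=\frac1\tau\sum_{s<\tau}g_{i,s}\mathbf 1\{x_i^s\ge0\}\in[0,1].\tag{5}
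$$

### A.2 Preliminary Lemmas

Besides the Hoeffding and Bernstein inequalities, we use three standard facts.

- The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie in $[\sqrt p-\sqrt{p'}-x,\ \sqrt p+\sqrt{p'}+x]$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).
- A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\Lambda^2)}$.
- Let a class of sets have growth function $\Pi$, and put $\varepsilon^2=(\log\Pi(2n)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $H$ in the class satisfies $|P_n(H)-P(H)|\le C(\varepsilon\sqrt{P(H)}+\varepsilon^2)$. This follows from the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1).

**Lemma 3.** *With probability at least $1-C/n$:*

1. *$\|[\xi_1,\dots,\xi_n]\|_{\rm op}\le2(\sqrt n+\sqrt d)$, and $\big||D_y|/n-\frac12\big|\le\sqrt{\log n/n}$.*
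2. *If $\log n\le d$, then $|\langle\xi_i,\xi_{i'}\rangle-d\,\mathbf 1\{i=i'\}|\le C\sqrt{d\log n}$ for all $i,i'$.*
3. *If $\omega\le1$, then $|P_n(H)-P(H)|\le C(\omega\sqrt{P(H)}+\omega^2)$ for all $H=\{y=j,\ \xi\in H_1\cap H_2\}$ with half-spaces $H_1,H_2$.*
4. *If $\omega\le1$, then for all unit vectors $u\perp\mu$, all $p\ge0$ and both labels $j$,*
$$
\Big\|\frac1n\sum_{i\in D_j}\mathbf 1\{\langle u,\xi_i\rangle\ge p\}\xi_i-\frac{\varphi(p)}2u\Big\|\le C\omega.
$$

*Proof.* Parts 1–3 follow from the facts above. For part 3, $\log\Pi(2n)=O(d\log n)$.

In part 4, the population mean is $\varphi(p)u/2$. Fix a unit vector $u'\perp\mu$, put $X=\langle u',\xi\rangle$, and truncate it as

$$
X'=\int_0^{1/\omega}\big(\mathbf 1\{X>x\}-\mathbf 1\{X<-x\}\big)\,dx.
$$

By part 3, the empirical and population means of $\mathbf 1\{y=j,\langle u,\xi\rangle\ge p\}X'$ differ by at most

$$
C\int_0^{1/\omega}(\omega e^{-x^2/4}+\omega^2)\,dx\le C\omega.
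$$

Also $|X-X'|\le\omega X^2$. Both means of $X^2$ are $O(1)$, by part 1 and $\omega\le1$. Take the supremum over $u'$. ∎

Appendices B–D work on this event. With $\nu=1+\sqrt{d/n}$, part 1 gives, for every $\psi$ and every model,

$$
\Big\|\frac1n\sum_i\psi_i\xi_i\Big\|\le2\nu\|\psi\|_n,\qquad \|(G(\xi_i))_i\|_n\le4\nu Z.\tag{6}
$$

**Lemma 4.** *Suppose $S:=\min_yS_y>0$. Let $V_j$ have columns $v_{j,r}$, and put*

$$
\bar v=\frac1m\sum_{j,r}jv_{j,r},\qquad\Lambda=\frac{\|V_{+1}\|_{\rm op}+\|V_{-1}\|_{\rm op}}{\sqrt m}.
$$

1. *$\mathrm{Err}(W)\ge\frac12\Phi(-(S_{+1}+S_{-1})/\|\bar v\|)$.*
2. *If $|\mathbb EG|\le S/2$, then $\mathrm{Err}(W)\le\exp(-S^2/(8\Lambda^2))$.*
3. *$\mathrm{Err}(W)\le2\exp(-S^2/(32Z^2))$.*

*Proof.* Since $\sigma(x)-\sigma(-x)=x$, we have $G(\xi)-G(-\xi)=\langle\bar v,\xi\rangle$. If this exceeds $S_{+1}+S_{-1}$, then $G(\xi)>S_{-1}$ or $G(-\xi)<-S_{+1}$. By symmetry of $\xi$, the probabilities of these two events sum to at most $2\,\mathrm{Err}(W)$. This proves part 1.

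The function $G$ is $\Lambda$-Lipschitz, which gives part 2.

For part 3, note that $\Lambda\le2Z$ and

$$
\mathbb EG=\frac1{m\sqrt{2\pi}}\sum_{j,r}j\|v_{j,r}\|.\tag{7}
$$

If $Z\le S$, then $|\mathbb EG|\le S/2$ and part 2 applies. Otherwise the claimed bound exceeds one. ∎

## Appendix B. Proof of Lemma 1

**Step 1: A priori bounds.** Condition 1 gives

$$
b\le\kappa\le\theta^2\iota_{\min},\qquad\iota_{\max}\le\theta bT,\qquad bT\le R\beta.
$$

Hence $\kappa\le\beta$, which is the statement $d\ge N^2\log n$. All parts of Lemma 3 therefore apply, and $\nu\le2$. By (4)–(6), for all $t\le T$,

$$
Z_t\le CbT\le C\beta,\qquad|a_{j,r}^{(t)}|\le2R,\qquad g(S_y^{(t)})\ge c.\tag{8}
$$

Take the inner product of (4) with $\xi_i$ and sum over steps. By Lemma 3(2),

$$
x_i^s=x_i^0+jy_i\frac\beta\tau\sum_{s'<s}g_{i,s'}\mathbf 1\{x_i^{s'}\ge0\}+O(\kappa).\tag{9}
$$

So during one round, a client's output on each of its own samples moves by $O(B)$. It follows that

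$$
|g_{i,s}-g_{y_i}|\le|G(\xi_i)|+CB,\qquad\|(G(\xi_i))_i\|_n\le CB,\tag{10}
$$

where $G$ belongs to the global model at the start of the round.

**Step 2: Signal.** If $a>0$, it stays positive on every client, so exactly the samples in $D_j$ contribute to its update. By (10) and Lemma 3(1), $a^+-a=\gamma b(g_j/2+O(B+\omega))$.

For arbitrary $a$, all samples of at least one label contribute at step $0$. By (8) and (10), this step alone adds at least $c\gamma b/\tau$.

**Step 3: Counting active steps.** Put $\delta=B^{2/3}$, and call sample $i$ *good* if $|G(\xi_i)|\le\delta$. By (10) and Markov's inequality, all but an $O(\delta)$ fraction of the samples are good. A good sample has $g_{i,s}=g_{y_i}(1+O(\delta))$ for all $s$. Let $\tau_i$ be its number of active steps.

Suppose $y_i=j$. By (9), the sample is always active if $x_i^0>C\kappa$. By (9) and induction on $s$, it is never active if $x_i^0<-C\kappa$. Thus $\tau_i=\tau\mathbf 1\{x_i^0\ge0\}$ unless $|x_i^0|\le C\kappa$.

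Suppose $y_i=-j$. For $0\le s<\tau$, put

$$
p_s=s\beta g_{-j}/\tau,\qquad p_s^\pm=(1\pm C\delta)p_s\pm C\kappa.
$$

If $\tau_i\ge s+1$, apply (9) at the $(s+1)$-th active step to get $x_i^0\ge p_s^-$. If $\tau_i\le s$, then some step is inactive, and at most $s$ active steps precede it. Applying (9) there gives $x_i^0<p_s^+$. Therefore

$$
\mathbf 1\{\tau_i\ge s+1\}=\mathbf 1\{x_i^0\ge p_s\}\quad\text{unless }x_i^0\in[p_s^-,p_s^+].
$$

**Step 4: Averaging.** Define

$$
\psi_i^*=\begin{cases}g_j\mathbf 1\{x_i^0\ge0\},&y_i=j,\\[2pt] g_{-j}\,\frac1\tau\sum_{s<\tau}\mathbf 1\{x_i^0\ge p_s\},&y_i=-j.\end{cases}
$$

Each interval $[p_s^-,p_s^+]$ has $\mathcal N(0,\|v\|^2)$-probability $O(\delta+\kappa/\|v\|)$, because $\varphi(x)$ and $x\varphi(x/2)$ are bounded. By Lemma 3(3), the fraction of samples with $x_i^0$ in this interval is $O(\delta+\kappa/\|v\|+\omega^2)$. The bound is uniform over $v$, so $v$ may depend on the data.

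Good samples satisfy $\psi_i=g_{y_i}\tau_i/\tau+O(\delta)$, and all samples satisfy $|\psi_i-\psi_i^*|\le1$. Writing $\tau_i=\sum_{s<\tau}\mathbf 1\{\tau_i\ge s+1\}$ and using Step 3, we obtain

$$
\|\psi-\psi^*\|_n^2\le\frac1n\sum_i|\psi_i-\psi_i^*|\le C\Big(\delta+\frac\kappa{\|v\|}+\omega^2\Big).
$$

By (6), replacing $\psi$ with $\psi^*$ in (5) costs at most the stated error. Finally, Lemma 3(4) gives

$$
\frac1n\sum_ijy_i\psi_i^*\xi_i=\frac12\Big[g_j\varphi(0)-\frac{g_{-j}}\tau\sum_{s<\tau}\varphi\Big(\frac{p_s}{\|v\|}\Big)\Big]\hat v+O(\omega).
$$

This is the claimed drift. ∎

## Appendix C. Proof of Theorem 1

### C.1 The Scalar Sequences

For $\tau\ge2$, at least a third of the indices $0\le s<\tau$ satisfy $s\ge\tau/2$. Hence

$$
\tfrac13\big(1-e^{-1/(8x^2)}\big)\le1-Q(x)\le\min\Big\{1-\frac1\tau,\ \frac1{2x^2}\Big\}.\tag{11}
$$

So $1-Q(x)\asymp(1+x)^{-2}$ with absolute constants. Also $Q$ is Lipschitz uniformly in $\tau$. Indeed, with $\zeta=1/(\tau x)$,

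$$
0\le Q'(x)=\zeta\sum_{s=1}^{\tau-1}(s\zeta)^2e^{-(s\zeta)^2/2}\le C\zeta\sum_{s\ge1}e^{-s\zeta}\le C.
$$

From (2), $A_t\le R$ and $z_t\le bT\le R\beta$ for $t\le T$. Thus $A_T\asymp\gamma bT$ and $z_T\asymp bT$. The factor $\rho_T$ is a weighted average of the numbers $1-Q(z_t/(\beta g(A_t)))$, whose arguments are $O(NT/d)$. This gives $c\le\rho_T\le1-1/\tau$ and $\rho_T=1-1/\tau-O(NT/d)$.

Now suppose $\gamma bT\le1$, and put $X_t=z_t/\beta$. With absolute constants,

$$
X_{t+1}-X_t\asymp\frac Nd(1+X_t)^{-2}.
$$

These increments are at most one, so $(1+X_T)^3-1\asymp NT/d$. Since $\rho_T\asymp X_Td/(NT)$, we get $\rho_T\asymp(1+NT/d)^{-2/3}$.

### C.2 Signal Coefficients

Let $E_t=\max_{j,r}|a_{j,r}^{(t)}-A_t|$. Then $|S_y^{(t)}-A_t|\le2E_t$.

Initially $a\ge-\gamma\iota_{\max}/\tau$. By Lemma 1, all coefficients are positive from some round $t_0=O(\iota_{\max}/b)=O(\theta T)$ onward. For $t\le t_0$, we have $E_t\le\gamma\iota_{\max}+2\gamma bt_0=O(\theta\gamma bT)$. For $t\ge t_0$, Lemma 1 gives

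$$
E_{t+1}\le(1+\gamma b)E_t+C\gamma b(B+\omega).
$$

Since $\gamma bT\le R$, it follows that for all $t\le T$,

$$
E_t=O(\theta\gamma bT),\qquad g(S_y^{(t)})=g(A_t)+O(\theta).\tag{12}
$$

This proves the first half of (3).

### C.3 Noise Vectors

Fix a filter and write Lemma 1 as

$$
v^{(t+1)}=\big(\|v^{(t)}\|+\alpha_t\big)\hat v^{(t)}+e_t.
$$

By (8), the argument of $Q$ is bounded. So (11) and (12) give $\alpha_t\ge2c_1b$ for a constant $c_1>0$. As long as $\|v^{(t)}\|\ge\iota_{\min}$, we have $\|e_t\|\le C\theta b\le c_1b$. By induction,

$$
\|v^{(t)}\|\ge\iota_{\min}+c_1bt.
$$

For the direction, use the inequality $\|\hat x-\hat x'\|\le2\|x-x'\|/\|x'\|$. It gives

$$
\begin{aligned}
\|\hat v^{(T)}-\hat v^{(0)}\|
&\le\sum_{t<T}\frac{Cb\big(B^{1/3}+\omega+\sqrt{\kappa/(\iota_{\min}+c_1bt)}\big)}{\iota_{\min}+c_1b(t+1)}\\
&\le C(B^{1/3}+\omega)\log(eT)+C\sqrt{\kappa/\iota_{\min}}\ \le\ C\theta .
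\end{aligned}
$$

For the length, put $F_t=\big|\|v^{(t)}\|-z_t\big|$. By (12) and the Lipschitz bound on $Q$,

$$
F_{t+1}\le(1+Cb/\beta)F_t+C\theta b.
$$

Since $F_0\le\theta bT$ and $bT/\beta\le R$, we get $F_T=O(\theta bT)=O(\theta z_T)$. This completes (3).

Finally, $\ell$ is 1-Lipschitz. By (6), (8) and (12), $|L(W^{(T)})-\ell(A_T)|\le2E_T+CZ_T=O(\theta)$. ∎

## Appendix D. Test Error Bounds

### D.1 Proof of Theorem 2

We use only (3) and the identity $A_T/z_T=\sqrt{2\pi}\gamma/\rho_T$, with $\rho_T\le1$. In the notation of Lemma 4, equations (3) and (7) give

$$
S_y=A_T(1+O(\theta)),\quad\|\bar v\|\ge z_T(\Delta-C\theta),\quad\Lambda\le z_T(\overline\Delta+C\theta),\quad|\mathbb EG|\le C\theta z_T.
$$

Suppose $\theta\le c\min\{\Delta,\gamma\}$. The lower bound follows from Lemma 4(1), since $2\sqrt{2\pi}<6$. Also $|\mathbb EG|\le S/2$, so the upper bound follows from Lemma 4(2), since $2\pi/8>1/2$.

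Now suppose $u_{j,r}=ju$. Then

$$
\Big|\frac{G(\xi)}{z_T}-\langle u,\xi\rangle\Big|\le\frac1m\sum_{j,r}\Big|\Big\langle\frac{v_{j,r}^{(T)}}{z_T}-ju,\ \xi\Big\rangle\Big|.
$$

The right side has second moment $O(\theta^2)$, so it exceeds $\theta^{2/3}$ with probability $O(\theta^{2/3})$. Since $\varphi(x)$ and $x\varphi(x)$ are bounded, the error for each label is $\Phi(-A_T/z_T)+O(\theta^{2/3})$. ∎

### D.2 Proof of Proposition 1

**Part 1.** By (5) and (6), $Z_t\le C\nu bT$. Hence $\|(G(\xi_i))_i\|_n\le C\nu^2bT\le C$ in every round. Also $0\le a\le2R$ throughout.

Since $d\ge N^2\log n$, equation (9) holds and $\kappa\le\beta$. Local outputs thus differ from global outputs by $O(B)=O(1)$. Each label has at least $n/4$ samples. By Markov's inequality, in every round at least $n/8$ of them have $g_{i,s}\ge c$ for all $s$.

Every filter is aligned, so it gains at least $c\gamma b$ per round. Thus $S\ge c\gamma bT$ and $S/Z_T\ge c\gamma/\nu$. Apply Lemma 4(3).

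**Part 2.** Define $A_t$ and $E_t$ as in Appendix C. When $\tau=1$, we have $|g_{i,0}-g(A_t)|\le2E_t+|G(\xi_i)|$. If $g_{i,0}$ is replaced by $g(A_t)$ in (5), the two labels cancel up to $O(\omega)$, by Lemma 3(4). This also holds when $v=0$, by applying that lemma to a generic $u$ and to $-u$. Therefore

$$
Z_{t+1}\le Z_t+Cb(E_t+Z_t+\omega).
$$

If $a\ne0$, exactly one label contributes to the signal update. The increment is then $\gamma b\,(g(A_t)/2+O(E_t+Z_t+\omega))$. Each $a$ increases strictly, so $a=0$ occurs at most once and adds an error of at most $\gamma b$. Hence $Y_t=E_t/\gamma+Z_t$ satisfies

$$
Y_t\le2\iota_{\max}+b+Cb\sum_{t'<t}\big((1+\gamma)Y_{t'}+\omega\big).
$$

Grönwall's inequality gives $Y_T\le C\theta_1bT$. So $Z_T\le C\theta_1bT$ and $S\ge A_T-2E_T\ge c\gamma bT$. Apply Lemma 4(3). ∎

## Appendix E. Proof of Theorem 3

Put $\omega_N=\sqrt{d\log n/N}$. Apply the proof of Lemma 3 to each nonempty label group on each client, with failure probability $O(n^{-2})$. With probability at least $1-C/n$, every such group $I$ has a noise matrix of norm $O(\sqrt N)$ and satisfies

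$$
\frac1{|I|}\sum_{i\in I}\mathbf 1\{\langle u,\xi_i\rangle\ge0\}\xi_i=\frac u{\sqrt{2\pi}}+O(\omega_N)\quad\text{for all unit }u\perp\mu.
$$

Fix a client with label fractions $\pi_{\pm1}$, and let $S_y$ refer to its current local model. Each step moves $v$ by $O(b/\tau)$, so $Z=O(b)$ throughout. Hence $g_{i,s}-g(S_{y_i})$ is $O(b)$ in root mean square over the client. Also $0<a\le2R$, so $g(S_y)\ge c$. By (4),

$$
\begin{aligned}
a^{s+1}&=a^s+\frac{\gamma b}\tau\big[\pi_jg(S_j)+O(b)\big],\\
v^{s+1}&=v^s+\frac b\tau\Big[\frac{\pi_jg(S_j)-\pi_{-j}g(S_{-j})}{\sqrt{2\pi}}\,\hat v^s+O(b+\omega_N)\Big]\qquad(v^s\ne0).
\end{aligned}
$$

The first line is a perturbed Euler scheme for $q$. Since $\gamma b\le R$, Grönwall's inequality gives

$$
a^s=q(\pi_j\gamma bs/\tau)+O(\gamma b\theta').
$$

For the second line there are three cases.

*Balanced client.* The bracket is $O(\theta')$. Sum from the start, or from the last visit to zero if there is one. This gives $\|v^\tau\|=O(b\theta')$.

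*Client with label $-j$ only.* The drift points inward and has size between $cb/\tau$ and $b/\tau$. So the norm decreases whenever it is at least $b/\tau$. Thus $\|v^\tau\|\le\max\{\iota_{\max},Cb/\tau\}=O(b\theta')$.

*Client with label $j$ only.* The drift points outward, so $\|v^s\|\ge cbs/\tau$. As in Appendix C.3, the direction changes by at most

$$
\sum_{s<\tau}\frac{C(b+\omega_N)}{s+1}=O(\theta').
$$

Comparing the two recursions gives $\|v^\tau\|=q(\gamma b)/(\gamma\sqrt{2\pi})+O(b\theta')$.

The three types have weights $2h$, $\frac12-h$ and $\frac12-h$. Averaging proves the filter estimates, since $A\asymp\gamma b$. The loss estimate follows as in Appendix C.3.

The function $q$ is increasing and concave with $q(0)=0$. Hence $q(\gamma b)/2\le A\le q(\gamma b)$, which gives the range of $\rho$.

If $h<\frac12$, then $z\asymp(1-2h)b$. So (3) holds with relative error $O(\theta'/(1-2h))$, and Appendix D.1 applies. If $h=\frac12$, then $S/Z\ge c\gamma/\theta'$, and Lemma 4(3) applies. ∎

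## Appendix F. Proofs for the Initializations

### F.1 Proof of Lemma 2

**(a)** The vectors $v_{j,r}/\sigma_0$ form a $(d-1)\times2m$ standard Gaussian matrix. Since $m\le d/8$, all its singular values are $\Theta(\sqrt d)$ with the required probability. So are its column norms. Thus all singular values of $[U_{+1},U_{-1}]$ are $\Theta(1)$, which gives $\Delta\asymp\overline\Delta\asymp m^{-1/2}$.

A union bound gives $|a_{j,r}|\le C\sigma_0\sqrt{\gamma\log d}$. The assumption on $\tau$ then yields $\tau|a_{j,r}|/\gamma\le C\sigma_0\sqrt d$.

**(b)** Here $(y_i,\xi_i)$ denote the pre-training samples, and the superscript $0$ denotes the Gaussian starting point. With probability at least $1-C/d$:

- The Gram matrix of the $\xi_i$ equals $dI$ up to $O(\sqrt{d\log d})$ in each entry.
- Every filter has $\|v^0\|\le2\sqrt{n_0/d}$, $|\langle v^0,\xi_i\rangle|\le C\sqrt{n_0\log d/d}$ and $|a^0|\le C\sqrt{n_0\gamma\log d}/d$.
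- Every label-$j$ filter has at least $n_0/8$ samples with $y_i=j$ and $\langle v^0,\xi_i\rangle>0$. This count is binomial with mean $n_0/4$.

During pre-training, each $\langle v,\xi_i\rangle$ moves by at most $2M$. Each $a$ moves by at most $M\gamma n_0/d\le M$. All margins are therefore bounded, and all loss derivatives have magnitude in $[c,1]$.

At each step, an active sample of label $j$ changes its own inner product with a label-$j$ filter by at least

$$
\frac{\eta_0}{mn_0}\big(cd-Cn_0\sqrt{d\log d}\big)>0.
$$

So it stays active. At the end of pre-training,

$$
v=v^0+\frac jd\sum_iy_i\chi_i\xi_i,\qquad0\le\chi_i\le M,
$$

with $\chi_i\ge c$ for at least $n_0/8$ indices. In particular, $\|v\|\le C\sqrt{n_0/d}$.

Put $p=\sum_iy_i\xi_i$. Then $\|p\|\le C\sqrt{n_0d}$ and $y_i\langle\xi_i,p\rangle\ge d/2$ for every $i$. Hence

$$
\langle v,jp\rangle\ge\frac12\sum_i\chi_i-Cn_0\sqrt{n_0\log d/d}\ge cn_0.
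$$

It follows that $\|v\|\asymp\sqrt{n_0/d}$ and $\langle\hat v,j\hat p\rangle\ge c$. The vector $p$ is the same for all filters, so $\Delta\ge2c$.

Finally, all samples of at least one label contribute to $a$ at every step. So $a$ gains $\Theta(\gamma n_0/d)$ in total. This exceeds $|a^0|$ because $n_0\gamma\ge C\log d$. Thus $0<a/\gamma\le Cn_0/d$, which proves alignment and the bound on $\iota_{\max}$.

**(c)** At $W=0$, every sample is active and $g=\frac12$. One step gives

$$
w_{j,r}=j\lambda(\mu+\bar\xi),\qquad\bar\xi=\frac1{n_0}\sum_iy_i\xi_i.
$$

With the required probability, $\|\bar\xi\|\asymp\sqrt{d/n_0}$. Here $S_y=\lambda\gamma$ and $G(\xi)=\lambda\langle\bar\xi,\xi\rangle$, so the test error is $\Phi(-\gamma/\|\bar\xi\|)$. The other claims follow from the formula for $w_{j,r}$. ∎

### F.2 Proof of Corollary 1

The stated parameters give

$$
b\asymp d^{-1.04},\quad B\asymp d^{-0.14},\quad\kappa\asymp d^{-0.54}\sqrt{\log d},\quad\omega\asymp\sqrt{\frac{\log d}d},\quad bT=\Omega(d^{-0.24}),\quad\gamma=O(d^{0.24}).
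$$

The hypotheses of Lemma 2 hold for large $d$. In all three cases, $\iota_{\max}\asymp d^{-0.3}$ and $\iota_{\min}=\Omega(d^{-0.4})$.

For $\tau=2$, (C1) holds and $\theta=O(d^{-0.04})=o(m^{-1/2})$. Theorem 2(1) and Lemma 2 give the FedAvg column. For $\tau=1$, we have $\theta_1=O(d^{-0.06})$, and Proposition 1(2) gives the centralized column.

In cases (b) and (c), $\Delta\asymp1$, so Theorem 2(1) needs only $\theta\le c$. This remains true for all $n$ between $Cd\log^3d$ and any fixed power of $d$. ∎
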